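# Variational Bayes in State Space Models: A Ceiling on the Loss of Predictive Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes methods that factorize the posterior of the states over time can estimate the parameters of a state space model inconsistently. We ask how much predictive accuracy this can cost in the worst case. If a $d$-dimensional state has Gaussian innovations and an $L$-Lipschitz drift, then forecasts filtered at the mean-field estimate lose at most $d\log(1+L)$ in long-run log score, whatever the measurement equation and the parameterization. For factorizations into blocks of length $B$, we determine the worst case to within $(d/B)\log2$. We find it exactly for linear dynamics with log-concave measurement densities. In an autoregression observed with noise, mean-field inference can be wrong by arbitrarily large factors, yet it inflates the mean squared forecast error by a factor of at most $1.4408\ldots$, and this constant is sharp. With long blocks, the worst loss in the same model is $\{\log B-0.4086\ldots+o(1)\}/(2B)$. To first order, no scalar model with $L\le1$ does worse.

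## 1 Introduction

State space models (SSMs) describe a time series through an unobserved Markov process. Because the number of states grows with the sample, exact Bayesian analysis can be expensive, and variational Bayes (VB) is a popular substitute. Its simplest version, the mean-field approximation, treats the states as independent a posteriori. A standard refinement keeps the dependence within blocks of consecutive states and discards it between blocks.

These approximations distort inference on the fixed parameters. Wang and Titterington (2004) proved inconsistency of mean-field estimators in linear Gaussian SSMs, and Turner and Sahani (2011) examined the resulting biases. Frazier, Loaiza-Maya and Martin (2023), hereafter FLM, linked inconsistency to *Jensen's gap*, the amount by which the variational criterion falls short of the log-likelihood. In their experiments, large inferential errors were accompanied by small, but sometimes meaningful, predictive losses. They concluded that the robustness of VB forecasts has to be checked in each application.

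This suggests a question that, to our knowledge, has not been posed. *Can inconsistency make a VB forecast arbitrarily bad, or is there a ceiling on the damage that holds across models?*

Existing risk bounds do not settle the matter, because the approximation error enters them as a term that remains to be controlled (Yang, Pati and Bhattacharya, 2020; Gassiat and Le Corff, 2023). The closest results on that error come from probability theory. Lacker, Mukherjee and Yeung (2024) bound it for strongly log-concave targets, but their bounds diverge as the states become persistent. Eldan (2020) bounds it for quadratic interactions, in terms of the covariance of the target, by decomposing the target into a mixture of nearly independent measures; see also Austin (2020).

We make three contributions. The first is a bound on Jensen's gap that holds for nonlinear dynamics and for every measurement equation, without mixing or stationarity conditions. For Gaussian states and log-concave measurement densities we prove more: no data set can make the gap larger than it is when there are no data.

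The second contribution is the resulting ceiling on predictive loss, together with lower bounds. In particular, long blocks remove the loss uniformly over models if and only if the Lipschitz constant of the drift is at most one.

The third is an exact worst-case analysis of the autoregression observed with noise, with all of its parameters estimated. There we find that: i) mean-field VB inflates the mean squared forecast error by at most 44.1%; ii) its nominal 95% prediction intervals cover at least 94.3% of outcomes; iii) its relative errors for the parameters and states are unbounded; and iv) for long blocks, this model attains the general ceiling to first order.

We write $z_1^n=(z_1,\dots,z_n)$ and $u_+=\max(u,0)$. The Euclidean norm is $|\cdot|$, KL is the Kullback–Leibler divergence, and logarithms are natural. We set
$$S_B(u):=1+u^2+\dots+u^{2(B-1)}.$$
Probabilities refer to the true parameter $\theta_0$. Proofs are collected in the Appendix.

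## 2 State space models: exact inference and prediction

We consider states $X_t\in\mathbb R^d$ and observations $Y_t$ satisfying
$$X_{t+1}=f_\theta(X_t)+\Sigma_\theta^{1/2}\varepsilon_{t+1},\qquad Y_t\mid X_t\sim g_\theta(\cdot\mid X_t).\tag{1}$$
The $\varepsilon_t$ are i.i.d. $N(0,I_d)$ and independent of $X_1$, which has a density and a finite second moment. The matrix $\Sigma_\theta$ is positive definite. Given the states, the observations are independent. The measurement density $g_\theta$ is arbitrary, and $Y_t$ may be discrete or continuous, of any dimension.

At $\theta=\theta_0$ we require that, for some $L<\infty$ and all $x,x'$,
$$|\Sigma_\theta^{-1/2}\{f_\theta(x)-f_\theta(x')\}|\le L\,|\Sigma_\theta^{-1/2}(x-x')|.\tag{2}$$
For independent first-order autoregressions, as in the unobserved component model with stochastic volatility studied by FLM, $L$ is the largest absolute autoregressive coefficient.

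Let $p_\theta(y_1^n)$ be the likelihood, and $\pi(\cdot\mid y_1^n,\theta)$ the posterior of the states. The average log-likelihood,
$$\ell_n(\theta):=\frac1n\log p_\theta(y_1^n)=\frac1n\sum_{t=1}^n\log p_\theta(y_t\mid y_1^{t-1}),$$
is also the average log score of the one-step forecasts obtained by filtering at $\theta$. To define long-run predictive accuracy we use a uniform law of large numbers, which is part of Assumption 3.1 in FLM.

**Assumption 2.1.** There is a bounded deterministic function $H$ such that $\sup_{\theta\in\Theta}|\ell_n(\theta)-H(\theta)|=o_p(1)$.

The *predictive loss* of $\theta$ is
$$\Delta(\theta):=H(\theta_0)-H(\theta).\tag{3}$$
It is the log score forgone per observation when $\theta$ replaces $\theta_0$ over a long evaluation period.

## 3 State space models: variational inference

### 3.1 Overview

Divide $\{1,\dots,n\}$ into $J=\lceil n/B\rceil$ consecutive blocks of length $B$, the last possibly shorter. Let $\mathcal Q_B$ be the set of all densities for $x_1^n$ under which the blocks are independent. The case $B=1$ is the mean-field family. Define
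$$\mathcal L_n(\theta,q):=\int q(x_1^n)\log\frac{p_\theta(x_1^n,y_1^n)}{q(x_1^n)}\,dx_1^n,\qquad \widehat L_n(\theta):=\sup_{q\in\mathcal Q_B}\mathcal L_n(\theta,q).$$
Jensen's gap, optimized over the family, is
$$\Upsilon_n(\theta):=n\ell_n(\theta)-\widehat L_n(\theta)=\inf_{q\in\mathcal Q_B}\mathrm{KL}[q\,\|\,\pi(\cdot\mid y_1^n,\theta)].\tag{4}$$

Given a prior $P$, we consider three procedures, assuming throughout that the maximizers involved exist.

- The *variational point estimator* $\widehat\theta_n$ maximizes $\widehat L_n$, possibly up to an $o_p(n)$ error.
- The *idealized variational posterior* of FLM is proportional to $\exp\{\widehat L_n(\theta)\}P(d\theta)$.
- The *joint variational posterior* is the first factor of a maximizer of the evidence lower bound (ELBO) over products $Q(d\theta)\,q(x_1^n)$, with $Q$ unrestricted and $q\in\mathcal Q_B$.

### 3.2 A ceiling on Jensen's gap

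The posterior of the states can be multimodal and almost perfectly correlated over long stretches of time. Even so, the gap per observation is controlled by
$$C_B(L):=\frac d{2B}\log\{(1+L)^2S_B(L)\}.\tag{5}$$

**Theorem 3.1.** Under (1) and (2), for every measurement density and all $n,B\ge1$,
$$\mathbb E\,\Upsilon_n(\theta_0)\le nC_B(L)+K,\qquad \mathbb E\{\Upsilon_n(\theta_0)-nC_B(L)\}_+\le K\sqrt n.$$
The constant $K$ depends only on $d$, $B$, $L$ and $\operatorname{tr}\{\Sigma_{\theta_0}^{-1}\operatorname{Var}(X_1)\}$.

In particular, $C_1(L)=d\log(1+L)$, and $C_B(L)\le d\log(4B)/(2B)$ when $L\le1$. Neither the size of the state noise nor the informativeness of the data affects these constants.

The proof stops the state process partway through each transition between blocks and records its position. Given these positions, the blocks are exactly independent, whatever has been observed. The recorded positions form a common variable in the sense of Wyner (1975). Paying for such a decomposition by its information content is the principle used by Eldan (2020) and Austin (2020).

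### 3.3 Log-concave measurement densities

For an important class of models there is a sharp bound that holds sample by sample.

**Theorem 3.2.** Fix $\theta$, and suppose that $X_1^n$ is Gaussian with positive definite precision matrix $\Lambda$. Let $\Lambda_{11},\dots,\Lambda_{JJ}$ be its diagonal blocks. If each function $x\mapsto g_\theta(y_t\mid x)$ is finite and log-concave, and $p_\theta(y_1^n)>0$, then
$$\Upsilon_n(\theta)\le\frac12\log\frac{\prod_{j=1}^J\det\Lambda_{jj}}{\det\Lambda}.\tag{6}$$
Equality holds when the measurement densities do not depend on the states.

The right side of (6) is the familiar error of factorizing a Gaussian (see, e.g., Margossian and Saul, 2023). The new assertion is that log-concave observations never increase that error. The data need not come from the model, and the states need not be Markov.

**Corollary 3.1.** If $f_\theta(x)=\mu+Ax$ and $X_1$ is Gaussian, then the right side of (6) equals $nc_B(\theta)+O(1)$, where
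$$c_B(\theta):=\frac1{2B}\log\det\Big(\Sigma_\theta^{-1}\sum_{i=0}^BA^i\Sigma_\theta(A^i)'\Big).\tag{7}$$

**Example 3.1 (Stochastic volatility).** Let $X_t$ be a stationary scalar autoregression with coefficient $\rho\in(0,1)$, and let $Y_t\mid X_t\sim N(0,e^{X_t})$. The measurement density is log-concave in the state. Hence, for every data set, the mean-field gap is at most $\frac n2\log(1+\rho^2)+O(1)$. The same bound applies to Poisson log-linear, logit and probit observations.

At $\rho=0.95$ this is $0.32$ per observation. The explicit bound in Theorem 1.1 of Lacker, Mukherjee and Yeung (2024), which covers more general interactions, is about $\rho^2/(1-\rho)^4\approx1.4\times10^5$ per observation here.

## 4 Implications

FLM distinguish two ways of forecasting after a variational fit. One filters the states exactly at the fitted parameters. The other reuses the variational approximation of the states. We take these in turn.

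### 4.1 VB-based prediction with exact filtering

For the two posteriors we need a standard prior mass condition.

**Assumption 4.1.** For each $\epsilon>0$ there is a set $U$ with $P(U)>0$ such that, for all large $n$,
$$\sup_{\theta\in U}\mathrm{KL}[p_{\theta_0}(x_1^n,y_1^n)\,\|\,p_\theta(x_1^n,y_1^n)]\le n\epsilon.$$

**Theorem 4.1.** Suppose that (1), (2) and Assumption 2.1 hold.

(i) The point estimator satisfies $\Delta(\widehat\theta_n)\le C_B(L)+o_p(1)$.

(ii) If the conditions of Theorem 3.2 and Corollary 3.1 hold at $\theta_0$, then $\Delta(\widehat\theta_n)\le c_B(\theta_0)+o_p(1)$.

(iii) Let $\widehat Q$ be the idealized or the joint variational posterior. Under Assumption 4.1, $\widehat Q\{\theta:\Delta(\theta)>C_B(L)+\epsilon\}=o_p(1)$ for every $\epsilon>0$.

No identification condition is needed, and only the dynamics at $\theta_0$ enter the bounds. Since $H$ is bounded, part (iii) gives $\int\Delta\,d\widehat Q\le C_B(L)+o_p(1)$. By concavity of the logarithm, the forecast obtained by mixing over $\widehat Q$ scores at least the $\widehat Q$-average of the individual scores.

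**Example 4.1 (Sharpness).** Let $\Theta=\{\theta_0,\theta_1\}$, with positive prior mass on both points. Under $\theta_0$, the states follow any Gaussian vector autoregression, and the $Y_t$ are i.i.d. $N(0,1)$. Under $\theta_1$, the states are i.i.d., and the $Y_t$ are i.i.d. $N(m,1)$. In both cases the observations are independent of the states.

Then $\Delta(\theta_1)=m^2/2$, $\Upsilon_n(\theta_1)=0$ and $\Upsilon_n(\theta_0)=nc_B(\theta_0)+O(1)$. Consequently,
$$\widehat L_n(\theta_1)-\widehat L_n(\theta_0)=n\{c_B(\theta_0)-m^2/2\}+o_p(n),$$
and VB selects $\theta_1$ whenever $m^2/2<c_B(\theta_0)$. The constant in part (ii) therefore cannot be lowered for any $A$, $\Sigma_{\theta_0}$ or $B$.

Let $\mathcal W_B(L)$ be the smallest constant that can replace $C_B(L)$ in part (i) for all models of state dimension $d$ that satisfy (2). Take $A=LI_d$ in the example, and note that $(1+L)^2S_B(L)\le2(1+L^2)S_B(L)\le4S_{B+1}(L)$. This gives
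$$\frac d{2B}\log S_{B+1}(L)\ \le\ \mathcal W_B(L)\ \le\ \frac d{2B}\log S_{B+1}(L)+\frac dB\log2.\tag{8}$$
As $B\to\infty$, the worst case is thus of order $1/B$ if $0<L<1$, is asymptotic to $d\log B/(2B)$ if $L=1$, and tends to $d\log L$ if $L>1$.

The parameter space in Example 4.1 is chosen adversarially. Section 5 shows that the rate $\log B/(2B)$ also arises in a standard model.

### 4.2 VB-based prediction with approximate states

The exact filter cannot be dropped from Theorem 4.1 in general, even when $\theta_0$ is known. The following example uses the instability of filtering with intermittent observations (Sinopoli et al., 2004).

**Example 4.2 (Missing observations).** Let $X_1\sim N(0,1)$ and $X_{t+1}=2X_t+\varepsilon_{t+1}$. Independently at each date, with probability $1/2$ we observe $X_t$ plus standard normal noise, and otherwise the observation is missing.

The mean-field factor for $x_n$ has the exact filtering mean and variance at most one. The resulting forecast of a non-missing $Y_{n+1}$ therefore has variance $\tilde v\le6$. If $v$ is the exact forecast variance, the conditional expected loss in log score is $\{v/\tilde v-1-\log(v/\tilde v)\}/4$.

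With probability $2^{-n}$ the first $n$ observations are all missing, and then $v\ge4^n$. Since $\log u\le u/2$, the expected loss is at least $2^{-n}(4^n/12-1)/4$, which diverges.

## 5 Exact assessment of VB in a linear Gaussian model

### 5.1 Design

Consider the stationary model
$$X_{t+1}=\rho X_t+\sigma\varepsilon_{t+1},\qquad Y_t=X_t+\sqrt r\,\eta_t,\tag{9}$$
with independent standard normal disturbances. All components of $\theta=(\rho,\sigma^2,r)\in(0,1)\times(0,\infty)^2$ are unknown.

The observations follow an ARMA(1,1) process, $Y_t-\rho Y_{t-1}=e_t-\phi e_{t-1}$, with innovation variance $v$. Matching autocovariances gives
$$r=v\phi/\rho,\qquad\sigma^2=v(\rho-\phi)(1-\rho\phi)/\rho,\tag{10}$$
so we may equally use the parameters $0<\phi<\rho<1$ and $v>0$.

The steady-state forecast at $\theta$ is normal, with mean $(\rho-\phi)\sum_{j\ge0}\phi^jY_{t-j}$ and variance $v$. Let $M(\rho,\phi)$ be its true mean squared error (MSE).

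**Lemma 5.1.** Uniformly on compact sets, $\widehat L_n(\theta)/n$ converges in probability to
$$-\frac12\Big\{\log(2\pi v)+\frac{M(\rho,\phi)}v+\frac1B\log S_{B+1}(\phi)\Big\}.\tag{11}$$
This function attains its maximum. Every maximizer $\theta_\star$ satisfies $\phi_\star<\phi_0$, $v_\star=M(\rho_\star,\phi_\star)$ and
$$\Delta(\theta_\star)=\tfrac12\log R,\qquad R:=M(\rho_\star,\phi_\star)/v_0.$$

On any compact parameter set containing the maximizers, $\widehat\theta_n$ approaches the set of maximizers. Thus VB is inconsistent at every $\theta_0$ and for every $B$.

Nevertheless, the stated forecast variance $v_\star$ equals the true MSE. In the limit, prediction intervals based on exact filtering have exactly their nominal unconditional coverage. A check of unconditional coverage cannot reveal the inconsistency.

### 5.2 Predictive accuracy

Let $\kappa=0.543689\ldots$ be the real root of $\kappa^3+\kappa^2+\kappa=1$. Let $\bar R=1.4408\ldots$ be the root greater than one of
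$$\bar R+\frac1{\bar R}=2+\frac{2\kappa^4}{1+\kappa^2}.$$

**Theorem 5.1.** Let $B=1$. For every $\theta_0$, the maximizer $\theta_\star$ is unique, $\phi_\star<\sqrt2-1$, and $R<\bar R$. Moreover, $\sup_{\theta_0}R=\bar R$. The worst predictive loss is therefore $\frac12\log\bar R=0.1826\ldots$.

In this model, reusing the approximate states costs very little more.

**Corollary 5.1.** Let $B=1$, and forecast at $\theta_\star$ using the mean-field factor for $x_n$ in place of the exact filter. The forecast mean is unchanged, and the forecast variance lies between $0.945\,v_\star$ and $v_\star$. For every $\theta_0$, the additional long-run loss in log score is below $0.001$, and nominal 95% intervals have limiting coverage above 94.3%.

In the worst case, then, almost all of the predictive loss comes from the parameters. This contrasts with Example 4.2, where all of it comes from the states.

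We next determine the worst case for long blocks.

**Theorem 5.2.** Let $\mathcal D_B$ be the supremum of $\Delta(\theta_\star)$ over all $\theta_0$ and all maximizers of (11). As $B\to\infty$,
$$\mathcal D_B=\frac{\log B-c^*+o(1)}{2B},\qquad c^*:=\max_{u>0}\Big\{\log\frac{4u}{1-e^{-4u}}-u\Big\}=0.4086\ldots.$$

For scalar states with $L\le1$, Theorem 4.1 gives the ceiling $(\log B+\log4)/(2B)$. Allowing nonlinear drifts, arbitrary measurement equations and arbitrary parameterizations therefore adds only $O(1/B)$ to the worst case of model (9).

The processes used for the lower bound have a very persistent state whose variance is about $(\log B)/B$ times the noise variance. Fitting that state would add more to Jensen's gap than to the likelihood, so VB forgoes nearly all of the predictability in the series.

### 5.3 Accuracy of inference on the parameters and states

Relative inferential errors have no comparable ceiling.

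**Corollary 5.2.** Let $B=1$. There is a sequence of true parameters along which $R\to\bar R$, while
$$\frac{1-\rho_\star}{1-\rho_0}\to\infty,\qquad\frac{\sigma_\star^2/r_\star}{\sigma_0^2/r_0}\to\infty.$$
Along the same sequence, the MSE of the one-step prediction of the state at $\theta_\star$, divided by that at $\theta_0$, also diverges.

Table 1 illustrates the contrast. Its entries are rounded large-sample limits obtained from (11) and Lemma A.2. The first row uses the parameter values of DGP 1 in FLM, fitted here with model (9).

**Table 1.** Limits of mean-field VB in model (9). The last row is the sequence in Corollary 5.2.

| $\rho_0$ | $\sigma_0^2/r_0$ | $\rho_\star$ | $\sigma_\star^2/r_\star$ | State MSE ratio | Forecast MSE ratio $R$ | $\Delta(\theta_\star)$ |
|---|---|---|---|---|---|---|
| 0.8 | 0.68 | 0.60 | 5.4 | 1.06 | 1.03 | 0.015 |
| 0.95 | 0.1 | 0.61 | 3.0 | 1.56 | 1.13 | 0.063 |
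| 0.999 | 0.005 | 0.88 | 1.4 | 6.2 | 1.35 | 0.150 |
| $\to1$ | $\to0$ | 0.87 | 1.4 | $\to\infty$ | 1.44 | 0.183 |

## 6 Discussion

Factorizing the states over time can bias the parameters severely, but it can move them only to values that forecast almost as well as the truth. For models of the form (1), the size of this allowance can be bounded from the state equation alone. This provides a model-independent explanation for the coexistence of poor inference and reasonable prediction. When $L\le1$, it also gives a rule for choosing blocks before seeing any data: $d\log(4B)/(2B)\le\epsilon$ guarantees a long-run loss of at most $\epsilon$.

The upper bounds in Sections 3 and 4 extend to any variational family containing $\mathcal Q_B$. They do not cover Gaussian families, such as that of Quiroz, Nott and Kohn (2023), when the posterior is non-Gaussian. Indeed, the gap of a Gaussian family has no ceiling that is uniform over measurement equations, since it is infinite under bounded additive measurement noise.

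Two questions remain open. One is the exact value of $\mathcal W_B(L)$ within the interval (8). The other is whether forecasts that reuse the approximate states admit a general ceiling when $L\le1$, a case that Example 4.2 does not address.

## Appendix A: Technical results

### A.1 Proofs of main results

We abbreviate $X=X_1^n$ and $Y=Y_1^n$. Lemmas A.1 and A.2 are given in Section A.2.

**Proof of Theorem 3.1.** Work at $\theta_0$, and write $\pi$ for the state posterior. Multiplying each state by $\Sigma^{-1/2}$ preserves $\mathcal Q_B$ and the KL divergence, so we may take $\Sigma=I_d$. If $L=0$ or $J=1$, then $\pi\in\mathcal Q_B$ and the gap is zero. Otherwise set $a=L/(1+L)$.

*Step 1: splitting the transitions.* For $j=1,\dots,J-1$, write $\varepsilon_{jB+1}=\sqrt a\,\xi_j+\sqrt{1-a}\,\tilde\xi_j$, with independent standard normal vectors $\xi_j,\tilde\xi_j$. Define
$$Z_j:=f(X_{jB})+\sqrt a\,\xi_j,\qquad\text{so that}\qquad X_{jB+1}=Z_j+\sqrt{1-a}\,\tilde\xi_j.$$
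The sequence $X_1,\dots,X_B,Z_1,X_{B+1},\dots$ is Markov, and $Y$ is independent of $Z=Z_1^{J-1}$ given $X$. No factor of the joint density of $(X,Z,Y)$ involves states from two different blocks. Hence
$$q_z(x):=p(x\mid z,y)$$
belongs to $\mathcal Q_B$.

*Step 2: removing the measurement equation.* Bayes' rule gives $q_z(x)/\pi(x)=p(z\mid x)/p(z\mid y)$. Let $\bar p$ be any density for $Z$ such that $W:=\log\{p(Z\mid X)/\bar p(Z)\}$ is integrable. Then
$$\Upsilon_n(\theta_0)\le T_n:=\mathbb E\big[\mathrm{KL}(q_Z\|\pi)\mid Y\big]=\mathbb E[W\mid Y]-\mathrm{KL}[p(z\mid Y)\|\bar p]\le\mathbb E[W\mid Y].\tag{A.1}$$
The distribution of $W$ does not involve $g$.

*Step 3: choosing $\bar p$.* Given $X$, the $Z_j$ are independent normal vectors with means $(1-a)f(X_{jB})+aX_{jB+1}$ and covariance $a(1-a)I_d$. Their standardized residuals are $\zeta_j=\sqrt{1-a}\,\xi_j-\sqrt a\,\tilde\xi_j$, which are i.i.d. $N(0,I_d)$.

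Put $U_1=Z_1-\mathbb EZ_1$ and $U_j=Z_j-\mathbb E[Z_j\mid Z_{j-1}]$ for $j\ge2$. Let $\bar p$ be the Markov density with these same conditional means and normal errors of covariance $\tau^2I_d$, where $\tau^2=LS_B(L)$. Since $a(1-a)=L/(1+L)^2$,
$$W=(J-1)\frac d2\log\{(1+L)^2S_B(L)\}+\frac12\sum_{j=1}^{J-1}\Big(\frac{|U_j|^2}{\tau^2}-|\zeta_j|^2\Big).\tag{A.2}$$

*Step 4: moments.* For a random vector $V$ and an independent copy $\tilde V$,
$$\operatorname{tr}\operatorname{Var}f(V)=\tfrac12\mathbb E|f(V)-f(\tilde V)|^2\le L^2\operatorname{tr}\operatorname{Var}V.$$
Given $Z_{j-1}$, the first state of block $j$ has total variance $(1-a)d$. Each of the next $B-1$ transitions multiplies the total variance by at most $L^2$ and adds $d$. The step to $Z_j$ multiplies it by at most $L^2$ and adds $ad$. Thus, for $j\ge2$,
$$\mathbb E[|U_j|^2\mid Z_{j-1}]\le d\Big\{a+\sum_{i=1}^{B-1}L^{2i}+(1-a)L^{2B}\Big\}=d\{a+(1-a)L^2\}S_B(L)=d\tau^2.$$
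The same recursion bounds $\mathbb E|U_1|^2$ in terms of $d$, $B$, $L$ and $\operatorname{tr}\operatorname{Var}X_1$.

Given $Z_{j-1}$, the vector $Z_j$ is a Lipschitz function of $B+1$ independent standard normal vectors, with a constant depending only on $B$ and $L$. Comparison with an independent copy therefore gives $\mathbb E[|U_j|^4\mid Z_{j-1}]\le K_1(d,B,L)$.

Since $J-1\le n/B$, equation (A.2) yields $W\le nC_B(L)+|U_1|^2/(2\tau^2)+N_n$, where
$$N_n=\frac1{2\tau^2}\sum_{j=2}^{J-1}\big(|U_j|^2-\mathbb E[|U_j|^2\mid Z_{j-1}]\big)+\frac12\sum_{j=2}^{J-1}(d-|\zeta_j|^2).$$
Because $Z$ is Markov, each sum consists of martingale differences with bounded variances. Hence $\mathbb EN_n=0$ and $\mathbb EN_n^2\le K_2(d,B,L)\,n$. By (A.1) and conditional Jensen's inequality,
$$\mathbb ET_n\le nC_B(L)+K,\qquad\mathbb E\{T_n-nC_B(L)\}_+\le K\sqrt n.\tag{A.3}$$
As $\Upsilon_n(\theta_0)\le T_n$, the theorem follows. ∎

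**Proof of Theorem 3.2.** In this proof $x_j$ denotes the vector of states in block $j$. Let $D$ be the block diagonal part of $\Lambda$, and let $\Gamma=\Lambda-D$. The posterior has the form
$$\pi(x)\propto\exp(-x'\Gamma x/2)\prod_jw_j(x_j),$$
where each probability density $w_j$ is the $N(0,\Lambda_{jj}^{-1})$ density times a log-concave function. Each of these log-concave functions is positive on a set with nonempty interior, and so is bounded by the exponential of an affine function. Therefore $\pi$ and the $w_j$ integrate $\exp(\epsilon|x|^2)$ for some $\epsilon>0$.

The divergence $\mathrm{KL}(\cdot\|\pi)$ is finite at $\prod_jw_j$ and has weakly compact sublevel sets. Product measures form a weakly closed set. Hence a minimizer $q=\prod_jq_j$ exists in $\mathcal Q_B$. It has finite second moments, by the entropy inequality
$$\epsilon\,\mathbb E_q|x|^2\le\mathrm{KL}(q\|\pi)+\log\mathbb E_\pi e^{\epsilon|x|^2}.$$

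The diagonal blocks of $\Gamma$ vanish. For any product density with finite second moments and mean $m$, it follows that
$$\mathrm{KL}(q\|\pi)=\sum_j\mathrm{KL}(q_j\|w_j)+\tfrac12m'\Gamma m+\text{constant}.$$
Optimality in each factor separately then gives the mean-field equations
$$q_j(x_j)\propto w_j(x_j)\exp\{-x_j'(\Gamma m)_j\}.\tag{A.4}$$

Put $u=x-m$. By (A.4), $\pi/q$ is proportional to $\exp(-u'\Gamma u/2)$. Since $\mathbb E_q[u'\Gamma u]=0$,
$$\Upsilon_n(\theta)=\log\mathbb E_q\exp(-u'\Gamma u/2).$$

With the other blocks held fixed, the integrand is the exponential of an affine function of $u_j$, and is therefore convex in $u_j$. By (A.4), $q_j$ has a log-concave density relative to $N(0,\Lambda_{jj}^{-1})$. Lemma A.1 and Tonelli's theorem allow us to replace $u_1,\dots,u_J$, one at a time, by independent $N(0,\Lambda_{jj}^{-1})$ vectors without decreasing the expectation. Thus
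$$\Upsilon_n(\theta)\le\log\mathbb E_{N(0,D^{-1})}\exp(-u'\Gamma u/2)=\frac12\log\frac{\det D}{\det\Lambda}.$$

If the measurement densities are constant in the states, each $q_j$ is Gaussian with precision $\Lambda_{jj}$, so equality holds. In that case (A.4) also gives $\Lambda(m-\mathbb E_\pi x)=0$. The optimal factors for a Gaussian target therefore have the exact means. ∎

**Proof of Corollary 3.1.** Rescale so that $\Sigma=I_d$, and take $J\ge2$. The matrix $\Lambda_{jj}^{-1}$ is the covariance of block $j$ given the adjacent states. The map from innovations to states is triangular with unit diagonal. For an interior block this implies
$$\det\operatorname{Var}(X_{t+1},\dots,X_{t+B}\mid X_t,X_{t+B+1})\cdot\det\operatorname{Var}(X_{t+B+1}\mid X_t)=1.$$
Hence $\det\Lambda_{jj}=\det\sum_{i=0}^BA^i(A^i)'=e^{2Bc_B(\theta)}$ for $1<j<J$. In the same way,
$$\det\Lambda_{11}=\frac{\det\operatorname{Var}X_{B+1}}{\det\operatorname{Var}X_1},\qquad\det\Lambda_{JJ}=1,\qquad\det\Lambda=\frac1{\det\operatorname{Var}X_1}.$$
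The right side of (6) is therefore $(J-2)Bc_B(\theta)+\frac12\log\det\operatorname{Var}X_{B+1}$. ∎

**Proof of Theorem 4.1.** The gap is nonnegative, so
$$\ell_n(\widehat\theta_n)\ge\widehat L_n(\widehat\theta_n)/n\ge\ell_n(\theta_0)-\Upsilon_n(\theta_0)/n-o_p(1).$$
This is the comparison used in Lemma 3.1 of FLM. By Assumption 2.1, $\Delta(\widehat\theta_n)\le\Upsilon_n(\theta_0)/n+o_p(1)$. Part (i) follows from Theorem 3.1, and part (ii) from Theorem 3.2 and Corollary 3.1.

For part (iii), fix $q\in\mathcal Q_B$. The joint ELBO is maximized by $Q\propto e^{\mathcal L_n(\theta,q)}P(d\theta)$, with value $\log\int e^{\mathcal L_n(\theta,q)}P(d\theta)$. Both posteriors can therefore be written as $\widehat Q(d\theta)=e^{G_n(\theta)}P(d\theta)/D_n$, where
$$G_n\le n\ell_n,\qquad D_n\ge\int e^{\mathcal L_n(\theta,q)}P(d\theta)\quad\text{for all }q\in\mathcal Q_B.$$

Take $U$ from Assumption 4.1 with tolerance $\epsilon'$, and let $P_U=P(\cdot\mid U)$. Choose $q=q_z$ from the proof of Theorem 3.1; if $L=0$ or $J=1$, take $q_z=\pi$ and $T_n=0$. Jensen's inequality gives
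$$\log D_n\ge\log P(U)+\int\mathcal L_n(\theta,q_z)\,P_U(d\theta).$$
Now average over $z$ given $Y$. The average of $q_z$ is the exact posterior at $\theta_0$, so
$$\log D_n\ge\log P(U)+n\ell_n(\theta_0)-T_n-V_n,$$
where
$$V_n:=\int\mathbb E\Big[\Big(\log\frac{p_{\theta_0}(X,Y)}{p_\theta(X,Y)}\Big)_+\,\Big|\,Y\Big]P_U(d\theta).$$
The negative part of a log-likelihood ratio has expectation at most one. Hence $\mathbb EV_n\le n\epsilon'+1$ for large $n$.

On the set $\{\Delta>C_B(L)+\epsilon\}$ we have, uniformly, $G_n\le n\{H(\theta_0)-C_B(L)-\epsilon\}+o_p(n)$. Together with (A.3), this gives
$$\widehat Q\{\Delta>C_B(L)+\epsilon\}\le\exp\{-n\epsilon+V_n+o_p(n)\}.$$
By Markov's inequality, $\Pr(V_n>n\epsilon/2)\le2\epsilon'/\epsilon+o(1)$. Since $\epsilon'$ is arbitrary, part (iii) follows. ∎

**Proof of Lemma 5.1.** For a stationary, invertible Gaussian ARMA model, the following limits hold uniformly on compact parameter sets (Hannan, 1973; Brockwell and Davis, 1991, Section 10.8):
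$$n^{-1}\log\det\operatorname{Var}_\theta(Y)\to\log v,\qquad\ell_n(\theta)\to_pH(\theta)=-\tfrac12\{\log(2\pi v)+M(\rho,\phi)/v\}.$$

The state posterior is Gaussian with precision $\Omega=\Lambda+I/r$. By the equality case of Theorem 3.2, the gap is the right side of (6) with $\Omega$ in place of $\Lambda$. Since $\det\Omega=r^{-n}\det\Lambda\,\det\operatorname{Var}_\theta(Y)$, we have $n^{-1}\log\det\Omega\to\log\{v/(\sigma^2r)\}$.

By (10), apart from its first and last diagonal entries, $\Omega$ is $v/(\sigma^2r)$ times the tridiagonal matrix with diagonal $1+\phi^2$ and off-diagonal $-\phi$. The determinants of the leading blocks of that matrix satisfy
$$d_i=(1+\phi^2)d_{i-1}-\phi^2d_{i-2},\qquad d_0=1,\quad d_1=1+\phi^2.$$
The solution is $d_B=S_{B+1}(\phi)$. The two end blocks contribute $O(1)$ to the gap, so $\Upsilon_n(\theta)/n\to(2B)^{-1}\log S_{B+1}(\phi)$ uniformly on compact sets. This proves (11).

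Maximizing (11) over $v$ gives $v=M(\rho,\phi)$, and hence the formula for $\Delta(\theta_\star)$. Put $k=(1-\phi)/(1+\phi)$. By Lemma A.2, maximizing next over $\rho$ leaves the problem of minimizing
$$F_B(k):=B\log\{1+\delta(k)\}+P_B(k),\qquad P_B(k):=\log S_{B+1}\Big(\frac{1-k}{1+k}\Big),\tag{A.5}$$
over $0<k<1$.

We have $P_B'<0$ on $(0,1)$ and $P_B(1)=P_B'(1)=0$. Also, $\delta'\le0$ on $(0,k_0]$ and $\delta'(1)>0$. Thus $F_B'<0$ on $(0,k_0]$ and $F_B'(1)>0$. Minimizers $k_\star$ therefore exist and lie in $(k_0,1)$, which means that $0<\phi_\star<\phi_0$. At each of them, $R=1+\delta(k_\star)$. ∎

**Proof of Theorem 5.1.** *Uniqueness.* Let $b=2\phi/(1+\phi^2)$, and let $f_Y>0$ be the true spectral density. Then
$$(1+\phi^2)M(\rho,\phi)=\int_{-\pi}^\pi\frac{(\rho-\cos\omega)^2+\sin^2\omega}{1-b\cos\omega}\,f_Y(\omega)\,d\omega.$$
The first term in the numerator contributes a jointly convex function of $(\rho,b)$. The second contributes a strictly convex function of $b$. Minimizing over $\rho$ shows that $e^{F_1}$ is strictly convex in $b$. Since $b=(1-k^2)/(1+k^2)$ is strictly monotone in $k$, the minimizer is unique.

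*Upper bounds.* As $P_1(k)=\log\{2(1+k^2)/(1+k)^2\}$, the first-order condition at $k_\star$ is
$$\frac{\delta'(k)}{1+\delta(k)}=h(k):=\frac{2(1-k)}{(1+k)(1+k^2)}.\tag{A.6}$$
The last inequality in (A.9) gives $2(1-k_\star)<1+k_\star^2$. Thus $k_\star>\sqrt2-1$, or equivalently $\phi_\star<\sqrt2-1$.

The middle inequality in (A.9) gives
$$R+\frac1R-2=\frac{\delta(k_\star)^2}{1+\delta(k_\star)}<k_\star^2h(k_\star).$$
The logarithmic derivative of $k^2h(k)$ is $2/\{k(1+k^2)\}-2/(1-k^2)$. It changes sign once on $(0,1)$, from positive to negative, at $\kappa$. Since $(1-\kappa)/(1+\kappa)=\kappa^2$, the maximum of $k^2h(k)$ is $2\kappa^4/(1+\kappa^2)$. Hence $R<\bar R$.

*Sharpness.* Let $k_0\to0$ with $s$ fixed at
$$\bar s:=\frac{\kappa(\bar R-1)}{\kappa-(\bar R-1)}=2.33\ldots.$$
Uniformly on $[\sqrt2-1,1]$, the function $\delta$ converges to $\delta_\circ(k)=\bar sk/(\bar s+k)$. This limit satisfies $\delta_\circ^2=k^2\delta_\circ'$ and $\delta_\circ(\kappa)=\bar R-1$. It therefore satisfies (A.6) at $\kappa$.

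The limit of $e^{F_1}$ is convex in $b$, so $\kappa$ minimizes it. The limit is also analytic and nonconstant, so it has no other minimizer. Consequently $k_\star\to\kappa$ and $R\to\bar R$. ∎

**Proof of Corollary 5.1.** We drop the subscript $\star$. The mean-field factor for $x_n$ has the exact filtering mean, and its variance is $1/\Omega_{nn}=\sigma^2r/(\sigma^2+r)$. The forecast variance is thus
$$\tilde v=\sigma^2+r+\frac{\rho^2\sigma^2r}{\sigma^2+r}.$$
By (10), $\sigma^2+r=v\{1-\phi(\rho-\phi)\}$ and $\rho r=v\phi$. Substitution gives
$$\frac{\tilde v}v=1-\frac{\phi^3(\rho-\phi)}{1-\phi(\rho-\phi)}.$$
Theorem 5.1 implies $\phi^2<3-2\sqrt2$ and $0<\phi(\rho-\phi)<3\sqrt2-4$. The last fraction therefore lies in $(0,0.055)$.

The true steady-state forecast error is $N(0,v)$ by Lemma 5.1. The additional loss is $\frac12\{v/\tilde v-1-\log(v/\tilde v)\}<0.001$. The coverage exceeds $2\Phi\{\sqrt{0.945}\,\Phi^{-1}(0.975)\}-1>0.943$, where $\Phi$ is the standard normal distribution function. ∎

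**Proof of Theorem 5.2.** By Lemma 5.1, $2B\Delta(\theta_\star)=B\log\{1+\delta(k_\star)\}$. Put $\psi(u)=\log\{(1-e^{-4u})/(4u)\}$. The function $u+\psi(u)$ tends to zero with slope $-1$ as $u\downarrow0$, and diverges as $u\to\infty$. It therefore attains its minimum $-c^*<0$ at some $u^*>0$.

We use two properties of $P_B$:
$$P_B(u/B)=\log B+\psi(u)+o(1),\qquad P_B(u/B)\ge\log B-\log(1+4u).\tag{A.7}$$
The first holds uniformly for bounded $u$. It is a Riemann sum approximation, because $\phi^{2i}=\exp\{-4ui/B+O(B^{-2})\}$ for $i\le B$. The second holds for $0<u\le B$. To see this, put $t=1-\phi^2\le4u/B$ and note that
$$S_{B+1}(\phi)\ge\frac{1-(1-t)^B}t\ge\frac B{1+Bt}.$$

*Upper bound.* For $B>u^*$, let $k_1=\max(k_0,u^*/B)$. If $k_1=k_0$, then $\delta(k_1)=0$. Otherwise $\delta(k_1)\le u^*/B$ by (A.9). Since $P_B$ is nonnegative and decreasing,
$$2B\Delta(\theta_\star)\le F_B(k_\star)\le F_B(k_1)\le u^*+P_B(u^*/B)=\log B-c^*+o(1),$$
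uniformly in $\theta_0$.

*Lower bound.* Fix $\epsilon>0$. Put $\lambda=\log B-c^*-\epsilon$, and take $s=\lambda/B$. For $k\in[k_0,1]$, the quantity $w$ in (A.8) satisfies $|w-k|\le2k_0$. For each large $B$ we can therefore choose $k_0>0$ so small that
$$|\delta(k)-sk/(s+k)|\le B^{-2}\qquad\text{on }[k_0,1].$$
Since $Bs^2\to0$, it follows that, uniformly over $u/B\in[k_0,1]$,
$$B\log\{1+\delta(u/B)\}=\frac{u\lambda}{u+\lambda}+o(1).$$
In particular, $F_B(1)\le\lambda+o(1)$. We now apply (A.7) on three ranges of $u$.

- If $u\le8$, then $F_B(u/B)=\log B+u+\psi(u)+o(1)\ge\lambda+\epsilon-o(1)$.
- If $8<u\le\lambda$, then $F_B(u/B)\ge\log B+u/2-\log(1+4u)-o(1)\ge\log B-o(1)$.
- If $\lambda<u\le\lambda^3$, then $F_B(u/B)\ge\log B+\lambda/2-\log(1+4\lambda^3)-o(1)\ge\log B$ for large $B$.

In each range the value exceeds $F_B(1)$ for large $B$. Every minimizer therefore satisfies $Bk_\star>\lambda^3$, and
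$$2B\Delta(\theta_\star)\ge\frac{\lambda^4}{\lambda^3+\lambda}-o(1)=\log B-c^*-\epsilon-o(1).$$
As $\epsilon$ is arbitrary, the result follows. ∎

**Proof of Corollary 5.2.** Use the sequence $k_0\to0$, $s=\bar s$ from the proof of Theorem 5.1, and the notation in the proof of Lemma A.2. Along this sequence $\rho_0\to1$, $\phi_0\to1$ and $\gamma\to\bar s/(1+\bar s)\in(0,1)$. By (10), $\sigma_0^2/r_0\to0$ and $v_0/r_0\to1$.

Also $\phi_\star\to\kappa^2$, and $a_1(1-\phi_\star)\to\bar s/(1+\bar s)\in(0,1)$. It follows that $\rho_\star=\phi_\star+a_1/a_2$ has a limit strictly between $\kappa^2$ and $1$. By (10), $\sigma_\star^2/r_\star$ has a positive limit. This proves the two displayed claims.

Finally, $\eta_{t+1}$ is independent of $X_{t+1}$ and of the past observations. The MSE for predicting $X_{t+1}$ is therefore the MSE for predicting $Y_{t+1}$, less $r_0$. The ratio in question is $(Rv_0-r_0)/(v_0-r_0)$, which diverges because $R\to\bar R>1$. ∎

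### A.2 Additional lemmas

**Lemma A.1 (Hargé, 2004, Theorem 1.1).** Let $G$ be a centred Gaussian vector. Suppose that the law of $V$ has a log-concave density with respect to the law of $G$. Then $\mathbb E\,\varphi(V-\mathbb EV)\le\mathbb E\,\varphi(G)$ for every convex function $\varphi$ for which the expectations exist.

**Lemma A.2.** In model (9), put $k=(1-\phi)/(1+\phi)$, and let $k_0$ be its true value. There is a number $s>0$, determined by $\theta_0$, such that for $0\le\phi<1$,
$$\min_{\rho\in\mathbb R}\frac{M(\rho,\phi)}{v_0}=1+\delta(k),\qquad\delta(k)=\frac{sw}{(1+k_0)^2(s+4k_0+w)},\qquad w=\frac{(k-k_0)^2}k.\tag{A.8}$$
The minimizing $\rho$ lies in $(\phi,1)$. Every pair $(k_0,s)\in(0,1)\times(0,\infty)$ arises from some $\theta_0$. For $k_0<k\le1$,
$$\delta\le k,\qquad0<\delta^2<k^2\delta',\qquad(1+k)\delta'<1+\delta.\tag{A.9}$$

*Proof.* Rescale so that $\operatorname{Var}Y_t=1$. The autocovariance at lag $j\ge1$ is then $\gamma\rho_0^{j-1}$, where $\gamma$ can be any number in $(0,\rho_0)$.

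Let $G_t=\sum_{j\ge0}\phi^jY_{t-j}$. Using $G_t=Y_t+\phi G_{t-1}$, we obtain
$$a_1:=\operatorname{Cov}(Y_{t+1},G_t)=\frac\gamma{1-\rho_0\phi},\qquad a_2:=\operatorname{Var}G_t=\frac{1+2\phi a_1}{1-\phi^2}.$$
The forecast is $(\rho-\phi)G_t$, so the best choice is $\rho=\phi+a_1/a_2>\phi$. The inequality $\rho<1$ is equivalent to $a_1(1-\phi)<1$, which holds because $\gamma<1$ and $\rho_0<1$. With $\beta=\rho_0-2\gamma\in(-\rho_0,\rho_0)$,
$$\min_\rho M=1-\frac{a_1^2}{a_2}=1-\frac{\gamma^2(1-\phi^2)}{(1-\rho_0\phi)(1-\beta\phi)}.$$

Put $\alpha_1=(1-\rho_0)/(1+\rho_0)$ and $\alpha_2=(1-\beta)/(1+\beta)$. These range over all pairs with $0<\alpha_1<\alpha_2$ and $\alpha_1\alpha_2<1$. Substitution gives
$$\min_\rho M=1-\frac{(\alpha_2-\alpha_1)^2}{(1+\alpha_1)(1+\alpha_2)}\cdot\frac k{(k+\alpha_1)(k+\alpha_2)}.$$
This expression is uniquely minimized at $k=\sqrt{\alpha_1\alpha_2}$. The true forecast is optimal and belongs to the family, so $k_0=\sqrt{\alpha_1\alpha_2}$ and the minimum is $v_0$.

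Set $s=(\sqrt{\alpha_2}-\sqrt{\alpha_1})^2$. Then $(k_0,s)$ ranges over $(0,1)\times(0,\infty)$, and
$$(\alpha_2-\alpha_1)^2=s(s+4k_0),\qquad(1+\alpha_1)(1+\alpha_2)=(1+k_0)^2+s,$$
$$(k+\alpha_1)(k+\alpha_2)/k=s+4k_0+w.$$
In particular $v_0=(1+k_0)^2/\{(1+k_0)^2+s\}$. Dividing by $v_0$ gives (A.8).

Now let $k>k_0$. Then $0<\delta\le w\le k$, which is the first inequality in (A.9). Also $w'=1-k_0^2/k^2\in(0,1)$, so $\delta'>0$. Differentiating (A.8),
$$\frac{\delta^2}{\delta'}=\frac s{(1+k_0)^2(s+4k_0)}\cdot\frac{w^2}{w'}<\frac{w^2}{w'}=\frac{(k-k_0)^3}{k+k_0}<k^2,$$
which is the second.

As a function of $w$, $\delta$ is concave, vanishes at zero, and has slope at most $(1+k_0)^{-2}$. Hence
$$\{(1+k_0)^2+w\}\,\frac{d\delta}{dw}\le1+\delta.$$
Since $(1+k_0)^2+w=(1+k)(1+k_0^2/k)>1+k$ and $w'<1$, the third inequality follows. ∎
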